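# False Discoveries in Streamwise Regression: A Sharp Law for Collinear Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Streamwise regression tests each candidate predictor once, against the model built so far. With levels set by α-investing, it is said to control the marginal false discovery rate (mFDR). We determine how collinearity limits this claim, for Gaussian errors of known variance and an arbitrary mean vector. An entry is false if its partial coefficient at the time of entry is zero or has the opposite sign to its estimate.

Suppose the Gram matrix of the $p$ predictors has condition number $\kappa$, and no variable may enter with a squared $t$-ratio below $\lambda\ge4$. Then the mFDR exceeds its nominal level by at most $\{2\log\kappa+O(\log\log p)\}/\lambda+o(1)$. A version with sparse eigenvalues and a bound on model size covers more predictors than observations. The constant 2 is exact: for the constant threshold $\lambda=2c\log p$ with $c>1$, and $\kappa\le p^a$ with $0<a\le1$, the worst-case mFDR tends to $a/c$.

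Over unrestricted designs, the mFDR can approach one for the Bonferroni threshold, and for the spending rule of VIF regression stopped at a prescribed model size. For dynamically generated predictors, the best worst-case mFDR among all rules that admit every squared $t$-ratio above $2c\log p$, $c\ge1$, is asymptotically of order $c^{-2}$.

KEY WORDS: α-investing; marginal false discovery rate; multicollinearity; selection bias; variable selection.

## 1 INTRODUCTION

When candidate predictors are very numerous, it is attractive to look at each of them only once. Streamwise regression admits a candidate if its $t$-ratio, given the variables already admitted, clears a threshold. The VIF regression of Lin, Foster, and Ungar (2011) makes this fast by estimating variance inflation factors (VIFs) from a subsample. It is intended for strongly collinear data, and its protection against over-fitting rests on the assertion that α-investing (Foster and Stine 2008) controls the mFDR.

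The α-investing theorem requires each test to keep its level conditionally on the earlier decisions. In a regression, all tests share one response, and the earlier decisions also determine which hypothesis is tested next. The requirement holds for orthogonal predictors. This paper is about what happens for the others.

We work with the model

$$\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I_n),\tag{1}$$

and unit-length candidates $\mathbf x_1,\dots,\mathbf x_p$. The error variance is known and scaled to one, and $t$-ratios are computed exactly. The mean $\boldsymbol\mu$ is arbitrary. We assume no sparsity, no minimal signal strength, and no correct linear model.

Suppose an α-investing rule of nominal level $\alpha$ is capped so that entry requires a squared $t$-ratio above $\lambda\ge4$. If $\mathbf X'\mathbf X$ has condition number $\kappa$, our main theorem gives

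$$\mathrm{mFDR}\le\alpha+\frac{2\log\kappa+O(\log\log p)}{\lambda}+O\big((\log p)^{-1/2}\big).\tag{2}$$

A mild cap therefore restores the advertised level asymptotically whenever $\log\kappa=o(\log p)$. The term $2\log\kappa/\lambda$ cannot be improved: when $\kappa$ is a power of $p$ and $\lambda$ exceeds $2\log p$ by a constant factor, it is attained by designs with one common factor and bounded VIFs. As the threshold rises, ordinary false discoveries disappear exponentially fast, but those caused by collinearity can decay as slowly as $1/\lambda$.

### 1.1 Related Work

Streamwise selection with α-investing goes back to Zhou et al. (2006). Lin et al. (2011) assert mFDR control for VIF regression, and Johnson, Stine, and Foster (2015) do so for a multi-pass version. The simulations of Lin et al. show many selections outside the generating model when predictors are correlated. They argue that useful proxies should not be counted as false. Our definition accepts that argument, and our counterexamples count only variables whose partial coefficient is exactly zero.

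Multiple testing under dependence usually concerns hypotheses fixed in advance, each with a valid $p$-value. See Javanmard and Montanari (2018) for online rules, and Dobriban (2026) and Lei (2026) for failures of the Benjamini–Hochberg procedure under Gaussian dependence. Bonferroni's rule is always safe in that setting. Here it is not.

Valid inference after selection can be obtained by conditioning (Fithian et al. 2015; Tibshirani et al. 2016), by splitting the data (Wasserman and Roeder 2009), or by knockoffs (Barber and Candès 2019). These methods change the statistic or the procedure. Berk et al. (2013) keep ordinary $t$-ratios and protect all submodels at once, with critical values that can grow like the square root of the model size. We know of no earlier sharp mFDR bound for ordinary streamwise $t$-ratios under collinearity.

Several of our tools are borrowed. Proposition 2 is a coding argument in the tradition of Barron and Cover (1991), and its factor $2\log p$ is the one in the risk inflation bound of Foster and George (1994). Bounding selection bias by information is due to Russo and Zou (2020). The dyadic decomposition is that of Rademacher and Menshov. Random thresholds for reusing data appear in Dwork et al. (2015). The lower bound in Section 5 is inspired by the fingerprinting argument of Steinke and Ullman (2017).

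### 1.2 Our Approach

The proof of (2) has two components:

- *Few tests are biased.* Given the earlier decisions, the noise is Gaussian restricted to a convex set. A test almost keeps its level unless the conditional mean of its noise has moved. On average, this happens to at most $O(\kappa\log^8p)$ tests per entry.
- *Bias is used up.* The entered directions are orthogonal, so each false entry among the biased tests costs at least $\lambda/2$ units of information. Each entry supplies only about $\log\kappa$ units.

Section 2 defines the procedure, gives a counterexample for VIF regression, and proves a bound valid for all designs. Section 3 proves (2), and Section 4 shows that it is sharp. Section 5 asks what is possible if strong predictors must never be missed.

## 2 STREAMWISE SELECTION AND SELECTION BIAS

### 2.1 The Procedure

Let $\mathbf P_i$ project onto the span of the variables entered before step $i$. Put

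$$\rho_i=\|(\mathbf I-\mathbf P_i)\mathbf x_i\|,\qquad \mathbf u_i=(\mathbf I-\mathbf P_i)\mathbf x_i/\rho_i,\qquad z_i=\langle\mathbf u_i,\mathbf y\rangle=\theta_i+\xi_i,$$

where $\theta_i=\langle\mathbf u_i,\boldsymbol\mu\rangle$ and $\xi_i=\langle\mathbf u_i,\boldsymbol\varepsilon\rangle$. Thus $\rho_i^{-2}$ is the VIF, $z_i$ is the $t$-ratio, and $\theta_i/\rho_i$ is the partial coefficient.

The candidate enters if $|z_i|>\tau_i$. We record $d_i=\operatorname{sign}(z_i)$ if it enters and $d_i=0$ otherwise, and call $d=(d_1,\dots,d_p)$ the *path*. The threshold $\tau_i$ is any function of $d_1,\dots,d_{i-1}$. Its nominal level is $\alpha_i=2\bar\Phi(\tau_i)$, where $\bar\Phi=1-\Phi$. If $\rho_i=0$, or the rule skips the candidate or has stopped, we set $\mathbf u_i=\mathbf 0$ and $\tau_i=\infty$.

An entry is *false* if $d_i\theta_i\le0$. In that case $|\xi_i|\ge|z_i|$. Let $R$ count the entries and $V$ the false ones. For a fixed $\eta\ge1$,

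$$\mathrm{mFDR}=\frac{EV}{ER+\eta}.$$

Throughout, $p\ge8$, $L=\log p$, and $C$ is an absolute constant that may change from line to line. We use $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$. The normal hazard rate at $x$ is at most $x_++1$, so

$$\bar\Phi(x)\le\exp\{b((x+b)_++1)\}\,\bar\Phi(x+b),\qquad b\ge0.\tag{3}$$

### 2.2 α-investing Can Fail

An α-investing rule starts with wealth $w_0$. It gains $\Delta w$ at each entry, pays $\alpha_i/(1-\alpha_i)$ for each declined candidate, and stops when its wealth is exhausted. VIF regression takes $\alpha_i=w_i/(1+i-f)$, where $w_i$ is the current wealth and $f$ is the time of the last entry, initially 0. For conditionally valid tests, stopping at a prescribed number of discoveries does not affect the α-investing guarantee.

**Proposition 1.** *Fix $0<w_0<1$, $\Delta w>0$ and $0<\bar\alpha\le1$. Use the levels $\alpha_i=\min\{\bar\alpha,w_i/(1+i-f)\}$, and stop after $q$ entries. The supremum of the mFDR over $q$, fixed designs and means is one, even if only entries with $\theta_i=0$ count as false.*

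*Proof.* Fix $q$, let $N\to\infty$, and put $\ell=\log N$. The stream begins with $N$ orthonormal null columns. These are followed, in an orthogonal subspace, by $N$ blocks, each consisting of one *member* and then $q-1$ *probes*. Each block column has the form $(\mathbf e_0+\mathbf e_j)/\sqrt2$, where the $\mathbf e$'s are orthonormal and $\mathbf e_0$ is shared. Write $\varepsilon_j=\langle\mathbf e_j,\boldsymbol\varepsilon\rangle$. Take $\langle\mathbf e_0,\boldsymbol\mu\rangle=0$, and let $\langle\mathbf x,\boldsymbol\mu\rangle$ be $1.5\sqrt\ell$ for members and $0.75\sqrt\ell$ for probes.

On an infinite sequence of null columns, the rule either stops or declines everything from some point on. In the latter case, $w_{i+1}/w_i=1-1/i+O(i^{-2})$, so $\alpha_i\asymp i^{-2}$. Hence, if the rule reaches the blocks, its thresholds there are $(2+o_P(1))\sqrt\ell$ until its next entry. Wealth below one is never exhausted by a test. The rule therefore reaches the blocks with probability at least $1-w_0$.

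The maximum and minimum of $\varepsilon_j$ are $\pm(\sqrt2+o_P(1))\sqrt\ell$, both over the members and over all block columns. With probability tending to one, the first block entry is therefore a member $j^*$, and $\varepsilon_{j^*}\ge\sqrt\ell/2$.

After this member and $m-1$ probes have entered, the residual of the next probe is proportional to

$$\mathbf e_j+\frac{1}{m+1}\Big(\mathbf e_0-\sum_{l\text{ entered}}\mathbf e_l\Big).$$

Its inner product with $\boldsymbol\mu$ is zero, because a member has twice the mean of a probe. Its noise is $-\varepsilon_{j^*}/(m+1)+O_P(1)$, which diverges. Its level is at least $\min(\bar\alpha,\Delta w/2)$. So the probes enter until $R=q$.

It follows that $E(R-V)\le1+o(1)$ and $ER\ge(1-w_0)q-o(1)$. Now let $q\to\infty$. □

The failure does not depend on knowing the variance. Replace each row of the design and mean by many rescaled copies of itself and of its negative. This centers the columns and leaves the law of the $z_i$ unchanged. The residual variance estimate then converges to one, and the subsampled VIFs converge to the true ones as the subsample grows.

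### 2.3 A Bound for Every Design

Let $\pi_i^\pm=\bar\Phi(\tau_i\mp\theta_i)$. These would be the probabilities of $d_i=\pm1$ if test $i$ were run on fresh noise. For a false entry, $\pi_i^{d_i}\le e^{-\tau_i^2/2}$. Write $P(d)$ for the probability of the path $d$.

**Proposition 2.** *Let $h_i^\pm\ge0$ be functions of $d_1,\dots,d_{i-1}$. Then*

$$E\sum_{i:d_i\ne0}\log\frac{h_i^{d_i}}{\pi_i^{d_i}}\le E\sum_i(h_i^++h_i^-).\tag{4}$$

*Moreover,*

$$E\log\frac1{P(d)}\le ER\,\log(2p)+1.\tag{5}$$

*If all $\tau_i^2\ge\lambda$, then $\mathrm{mFDR}\le2\log(2p)/\lambda$. These statements hold even if $\mathbf x_i$ depends on the earlier decisions.*

*Proof.* Fixing $d$ fixes all the $\mathbf u_i$, $\theta_i$ and $\tau_i$. The entered directions are orthonormal, so

$$P(d)\le\prod_{d_i\ne0}\pi_i^{d_i}.$$

Put $h_i^0=1$. Then $Q(d)=\prod_i h_i^{d_i}/(1+h_i^++h_i^-)$ is a probability distribution on paths, and

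$$\log\frac1{Q(d)}\le\sum_{d_i\ne0}\log\frac1{h_i^{d_i}}+\sum_i(h_i^++h_i^-).$$

Since $E\log\{P(d)/Q(d)\}\ge0$, we obtain (4). Taking $h_i^\pm=1/(2p)$ gives (5), and turns (4) into $(\lambda/2)EV\le ER\log(2p)+1$. □

## 3 mFDR CONTROL UNDER COLLINEARITY

Proposition 2 charges $\log p$ for each entry. We now reduce the charge to about $\log\kappa$.

**Condition C($\kappa$).** The design is fixed, and the rule makes at most $q\ge1$ entries. There are $\nu,\Lambda\ge1$ with $\nu\Lambda\le\kappa$ such that:

1. every tested candidate has VIF at most $\nu$;
2. every set of at most $s=\min\{p,\lceil10^3q\kappa L^7\rceil\}$ columns has a Gram matrix with largest eigenvalue at most $\Lambda$.

If $\mathbf X'\mathbf X$ has condition number $\kappa$, the condition holds for every rule, with $q=s=p$. In general, its first part can be enforced by skipping candidates with a large VIF.

The condition also allows $p\gg n$. Suppose the rows are independent Gaussian vectors whose covariance eigenvalues are bounded above and away from zero, as in the autoregressive design of Lin et al. Standard sparse eigenvalue bounds then give C($\kappa$) with $\kappa=O(1)$ and probability tending to one, for $q\le n/L^9$.

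### 3.1 The Geometry of the Tests

For a sequence of vectors $\mathbf a_0=\mathbf 0,\mathbf a_1,\dots,\mathbf a_{p-1}$, call $\mathbf a_{(j+1)2^l}-\mathbf a_{j2^l}$ a *block increment* of level $l$. There are at most $2L$ levels. By binary expansion, each $\mathbf a_k$ is a sum of block increments, at most one from each level.

**Proposition 3.** *Assume C($\kappa$), and put $\kappa_*=9\kappa L^2$. On every path, for every set $S$ of at most $s$ indices and every vector $\mathbf v$,*

$$\sum_{i\in S}\langle\mathbf u_i,\mathbf v\rangle^2\le\kappa_*\|\mathbf v\|^2.$$

*Proof.* Take $\mathbf a_k=\mathbf P_{k+1}\mathbf v$. The block increments $\boldsymbol\Delta$ within a level are orthogonal, so $\sum_{\boldsymbol\Delta}\|\boldsymbol\Delta\|^2\le2L\|\mathbf v\|^2$. By Cauchy–Schwarz,

$$\langle\mathbf u_i,\mathbf v\rangle^2\le\nu\langle\mathbf x_i,\mathbf v-\mathbf a_{i-1}\rangle^2\le\nu(2L+1)\Big\{\langle\mathbf x_i,\mathbf v\rangle^2+\sum_{\boldsymbol\Delta}\langle\mathbf x_i,\boldsymbol\Delta\rangle^2\Big\}.$$

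Summing over $S$ gives at most $\nu\Lambda(2L+1)^2\|\mathbf v\|^2$. □

### 3.2 Few Tests Are Biased

Let $\mathcal F_i=\sigma(d_1,\dots,d_i)$. Call test $i$ *biased* if $|E(\xi_i\mid\mathcal F_{i-1})|>1/L$. Let $B$ be the number of biased tests.

**Proposition 4.** *Under C($\kappa$), $EB\le C\kappa L^8(ER+1)$.*

*Proof.* Consider the martingale $\mathbf M_i=E(\boldsymbol\varepsilon\mid\mathcal F_i)$. For any event $A$ with $\mathbf m=E(\boldsymbol\varepsilon\mid A)$, Jensen's inequality gives

$$e^{\|\mathbf m\|^2}\le E\big(e^{\langle\mathbf m,\boldsymbol\varepsilon\rangle}\mid A\big)\le e^{\|\mathbf m\|^2/2}/P(A).$$

Hence $\|\mathbf M_i\|^2\le2\log\{1/P(d)\}$ for all $i$. By (5), $E\|\mathbf M_p\|^2\le4L(ER+1)$. The block increments of the martingale therefore satisfy

$$E\sum_{\boldsymbol\Delta}\|\boldsymbol\Delta\|^2\le8L^2(ER+1).\tag{6}$$

Let $N_{\boldsymbol\Delta}$ count the indices with $|\langle\mathbf u_i,\boldsymbol\Delta\rangle|>1/(2L^2)$. Since $E(\xi_i\mid\mathcal F_{i-1})=\langle\mathbf u_i,\mathbf M_{i-1}\rangle$, we have $B\le\sum N_{\boldsymbol\Delta}$. By Proposition 3,

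$$\min(N_{\boldsymbol\Delta},s)\le4L^4\kappa_*\|\boldsymbol\Delta\|^2.\tag{7}$$

If $s=p$, the left side is $N_{\boldsymbol\Delta}$, and (6) finishes the proof.

Suppose $s<p$. There are at most $p^{2q}$ paths, so $P(d)\ge p^{-2q-1}$ outside an event of probability at most $1/p$. Outside that event, $\|\boldsymbol\Delta\|^2\le24qL$, and the right side of (7) is at most $864q\kappa L^7<s$. The left side is again $N_{\boldsymbol\Delta}$. The exceptional event adds at most one to $EB$. □

The remaining tests almost keep their levels. We use two published facts. Suppose a random vector has density equal to the standard normal density times a log-concave function. Then its projection on any unit vector has the same property (Prékopa 1973). Such a projection is distributed as $T(g)$, where $g\sim N(0,1)$ and $T$ is nondecreasing and 1-Lipschitz (Caffarelli 2000).

**Proposition 5.** *If test $i$ is not biased and $\tau_i^2\ge\lambda\ge4$, then*

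$$P(|\xi_i|>\tau_i\mid\mathcal F_{i-1})\le\Big(1+\frac C\lambda+\frac C{\sqrt L}\Big)\alpha_i+\frac C{p^2}.$$

*Proof.* Given $\mathcal F_{i-1}$, the noise is restricted to an intersection of slabs and half-spaces. So $\xi_i$, centered at its conditional mean, is distributed as $T(g)$, with $T$ as above and $ET(g)=0$.

Let $t\ge1$ with $P(T(g)>t)>0$, and let $x$ be the largest point with $T(x)=t$. Then $T(g)\ge t-(x-g)_+$. Taking expectations,

$$t\le E(x-g)_+=x+E(g-x)_+.$$

The middle expression increases in $x$ and is below $t$ at $x=t-1$. Thus $x\ge t-1$, and so $t-x\le E(g-x)_+\le\phi(t-1)$, where $\phi$ is the normal density. By (3),

$$P(T(g)>t)=\bar\Phi(x)\le e^{(t+1)\phi(t-1)}\bar\Phi(t)\le(1+C/t^2)\bar\Phi(t).$$

The lower tail obeys the same bound.

Now take $t=\tau_i-1/L$. If $\tau_i\le3\sqrt L$, then (3) gives $2\bar\Phi(t)\le(1+C/\sqrt L)\alpha_i$. Otherwise $2\bar\Phi(t)\le p^{-2}$. □

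### 3.3 Few Entries Are Suppressed

Correlated candidates can all be declined together, even when fresh noise would have admitted many of them. The next proposition limits this effect.

**Proposition 6.** *Under C($\kappa$), $E\sum_i(\pi_i^++\pi_i^-)\le C\kappa L^4(ER+1)$.*

*Proof.* Put $b=L^{-1/2}$. For a path $d$, define

$$\Pi(d)=\sum_{i:d_i=0}P(|\theta_i+g|>\tau_i+b),$$

where the probability is over $g\sim N(0,1)$ alone. For every $x$ we have $\bar\Phi(x)\le e^4\bar\Phi(x+b)+p^{-2}/2$: use (3) when $x\le2\sqrt L$, and the tail bound otherwise. Consequently,

$$\sum_i(\pi_i^++\pi_i^-)\le R+e^4\Pi(d)+1.\tag{8}$$

Let $k_r=\lceil4\kappa_*L^2(2r+3)\rceil$. Fix a path with $r\le q$ entries and $\Pi(d)\ge k_r+1$. Then $k_r\le p$, and the definition of $s$ gives $k_r\le s$. Hold the directions and thresholds of this path fixed, and consider two sets of noise vectors:

- $A$ contains those that produce $d$;
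- $A'$ contains those for which at least $k_r$ of the declined tests satisfy $|\theta_i+\langle\mathbf u_i,\boldsymbol\varepsilon\rangle|>\tau_i+b$.

The count defining $A'$ has mean $\Pi(d)$ and is at most $p$, so $P(A')\ge1/p$. A point of $A$ and a point of $A'$ differ by more than $b$ along $k_r$ of the directions. By Proposition 3, $\operatorname{dist}(A,A')^2\ge k_rb^2/\kappa_*$.

The standard Gaussian measure satisfies $P(A)P(A')\le\exp\{-\operatorname{dist}(A,A')^2/4\}$ (Maurey 1991). Hence $P(d)\le p^{-2r-2}$. At most $(2p)^r$ paths have $r$ entries, so

$$P\{\Pi(d)\ge k_R+1\}\le2p^{-2}.$$

Since $\Pi(d)\le p$, we get $E\Pi(d)\le Ek_R+2$. Substitute this in (8). □

### 3.4 The Main Bound

**Theorem 1.** *Assume model (1) and C($\kappa$), and let all $\tau_i^2\ge\lambda\ge4$. For every $\boldsymbol\mu$, the following hold.*

*(1) For every such rule,*

$$EV\le\Big(1+\frac C\lambda+\frac C{\sqrt L}\Big)E\sum_i\alpha_i+\frac{2\log\kappa+16\log L+C}{\lambda}\,(ER+1)+\frac Cp.$$

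*(2) For an α-investing rule with $w_0\le\alpha\eta$ and $\Delta w\le\alpha\le1$, whose wealth never becomes negative,*

$$\mathrm{mFDR}\le\alpha+\frac{2\log\kappa+16\log L+C}{\lambda}+\frac C{\sqrt L}.$$

*Proof.* (1) Write $V=V_0+V_1$, where $V_1$ counts the false entries at biased tests. By Proposition 5, $EV_0$ is bounded by the first and last terms.

For $V_1$, put $K=\kappa L^8$ and apply (4) with

$$h_i^\pm=\frac{\pi_i^\pm+\mathbf 1\{i\text{ is biased}\}}{K}.$$

Every entry contributes at least $-\log K$ to the left side of (4). A false entry at a biased test contributes at least $\lambda/2-\log K$. By Propositions 4 and 6, the right side is at most $C(ER+1)$. Therefore

$$\frac\lambda2\,EV_1\le ER\,\log K+C(ER+1),$$

which gives the middle term.

(2) The levels of the declined tests sum to at most $w_0+R\,\Delta w$. Those of the entries sum to at most $Re^{-\lambda/2}$. Hence $\sum_i\alpha_i\le(\alpha+e^{-\lambda/2})(R+\eta)$, and part (1) applies. □

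## 4 SHARPNESS

We now construct designs on which each entry stores nearly $\log\kappa$ units of information about the noise, and false entries later spend nearly all of it.

**Theorem 2.** *Use the constant threshold $\tau=\sqrt\lambda$, where $\lambda/(2\log p)\to c\in(0,\infty)$. For $0<a\le1$, let $M_p(a)$ be the supremum of the mFDR over $n$, $\boldsymbol\mu$, and fixed designs whose Gram matrix has condition number at most $p^a$.*

*(1) $\liminf M_p(a)\ge\min(1,a/c)$, even if only entries with $\theta_i=0$ count as false.*

*(2) If $c>1$, then $M_p(a)\to a/c$.*

*(3) The supremum over all designs tends to $\min(1,1/c)$.*

The Bonferroni levels $\alpha/(p+1)$ form an α-investing rule with $c=1$. Its worst-case mFDR therefore tends to one for every fixed $\alpha$.

*Proof.* If $c>1$, then $\sum_i\alpha_i\le pe^{-\lambda/2}\to0$. So (2) follows from (1) and Theorem 1. Part (3) follows from (1) and Proposition 2. To prove (1), fix $A>0$ with $A^2<\min(1,a/c)$.

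*Step 1: a schedule of moves.* A move from a state $b\ge0$ consists of a sign $\varsigma=\pm1$ and an acute angle $\psi$ with $A\le\sin\psi<1$. Its *signal* and its new state are

$$t=1-\varsigma b\cos\psi-A\sin\psi,\qquad b'=|b\sin\psi-\varsigma A\cos\psi|.$$

Starting from $b=0$, we make three kinds of move.

First, repeat the move with $\varsigma=-1$ and $\sin\psi=A$. The states increase to $A(1+A)/\sqrt{1-A^2}$. After a number of moves depending only on $A$, they exceed $A^2/\sqrt{1-A^2}$.

Next, make $J$ moves with $\varsigma=-1$ and $\tan\psi=b/A$. The lower bound on $b$ ensures $\sin\psi\ge A$. Each such move adds $A^2$ to $b^2$.

Finally, take $\varsigma=1$. If $b^2>1-A^2$, then $b\cos\psi+A\sin\psi$ is above one at $\sin\psi=A$ and below one at $\psi=\pi/2$. Some allowed angle therefore has $t=0$. Such a *null move* gives $b'^2=b^2+A^2-1$. We can thus make $J_0=\lfloor JA^2/(1-A^2)\rfloor$ null moves.

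Let $K$ now denote the total number of moves. Then $J_0/(K+\eta)\to A^2$ as $J\to\infty$. Fix $J$, and choose $A'>A$ with

$$A'^2<\min(1,a/c),\qquad A'-A<1-\max_k\sin\psi_k.$$

Put $N=\lfloor\exp(A'^2\lambda/2)\rfloor$.

*Step 2: the design.* Take orthonormal vectors $\mathbf e_0$ and $\mathbf e_{kj}$, for $k\le K$ and $j\le N$, with noise coordinates $\varepsilon_0$ and $\varepsilon_{kj}$. Move $k$ is represented by a cluster of $N$ consecutive columns.

Suppose exactly one column $j_k$ enters from each cluster. Starting from $\mathbf v_1=\mathbf e_0$ and $g_1=1$, define

$$\mathbf v_{k+1}=\pm(\sin\psi_k\,\mathbf v_k-\varsigma_k\cos\psi_k\,\mathbf e_{kj_k}),\qquad g_{k+1}=\pm g_k\sin\psi_k.$$

Both signs are that of $b_k\sin\psi_k-\varsigma_kA\cos\psi_k$, where $b_k$ is the state before move $k$. The numbers $g_k$ do not depend on the indices $j_k$, so we may define the fixed columns

$$\mathbf x_{kj}\propto(\varsigma_k\cos\psi_k/g_k)\,\mathbf e_0+\sin\psi_k\,\mathbf e_{kj}.$$

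By induction, the residual of $\mathbf e_0$ before cluster $k$ is $g_k\mathbf v_k$. Until the cluster has an entry, its tested directions are therefore

$$\mathbf u_{kj}=\varsigma_k\cos\psi_k\,\mathbf v_k+\sin\psi_k\,\mathbf e_{kj}.$$

Let $\boldsymbol\mu=\sum_{k,j}m_k\mathbf e_{kj}$. Then $\langle\mathbf v_k,\boldsymbol\mu\rangle$ does not depend on the entered indices. Choose the $m_k=O(\tau)$ successively so that $\langle\mathbf u_{kj},\boldsymbol\mu\rangle=t_k\tau$.

The Gram matrix is a diagonal matrix bounded away from zero, plus a positive semidefinite matrix of rank one. Its condition number is $O(N)\le p^a$ for large $p$, and all VIFs are bounded. Complete the stream with orthonormal null columns orthogonal to the clusters. Their entries are all false and cannot lower the mFDR, so we ignore them.

*Step 3: the procedure follows the schedule.* Suppose that each earlier cluster had one entry, and that $\langle\mathbf v_k,\boldsymbol\varepsilon\rangle=(b_k+o_P(1))\tau$. This holds for $k=1$. Then

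$$z_{kj}:=\langle\mathbf u_{kj},\mathbf y\rangle=\tau+\sin\psi_k\,(\varepsilon_{kj}-A\tau)+o_P(\tau).$$

The last term is common to all $j$ and independent of the $\varepsilon_{kj}$.

The maximum and minimum of $\varepsilon_{kj}$ over $j$ are $\pm(A'+o_P(1))\tau$. With probability tending to one, some $z_{kj}$ exceeds $\tau$ and none falls below $-\tau$. The overshoot at the first exceedance is $O_P(1)$, so $\varepsilon_{kj_k}=(A+o_P(1))\tau$. This gives the required value of $\langle\mathbf v_{k+1},\boldsymbol\varepsilon\rangle$.

After that entry, the remaining columns of the cluster have statistics

$$\frac{z_{kj}-\cos^2\psi_k\,z_{kj_k}}{\sqrt{1-\cos^4\psi_k}}=\frac{(\sin\psi_k-A)\tau+\varepsilon_{kj}}{\sqrt{1+\cos^2\psi_k}}+o_P(\tau).$$

These are uniformly at most $(\sin\psi_k-A+A'+o_P(1))\tau$ in absolute value, so none of them enters. Thus $R=K$ and $V\ge J_0$ with probability tending to one.

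*Step 4: expectations.* It remains to show that $R$ is uniformly integrable. Constants $C'$ in this step may depend on the schedule and on $A'$.

Write $\mathbf x_{kj}\propto\beta_k\mathbf e_0+\mathbf e_{kj}$, with fixed $\beta_k\ne0$. The vector $\mathbf h=\sum_{k,j}\beta_k\mathbf e_{kj}-\mathbf e_0$ is orthogonal to every column. On any path, let $R_k$ count the entries from the first $k$ clusters, and let $\mathbf P$ project onto their span. That span uses only $\mathbf e_0$ and the entered $\mathbf e_{lj}$.

The vector $\boldsymbol\mu-(m_k/\beta_k)\mathbf h$ vanishes on cluster $k$ and has coordinates $O(\tau)$ elsewhere. Hence

$$\|\mathbf P\boldsymbol\mu\|\le C'\tau\sqrt{1+R_{k-1}}.$$

Put $A''=(1+A')/2$ and $W=\varepsilon_0^2+\sum_{k,j}\varepsilon_{kj}^2\mathbf 1\{|\varepsilon_{kj}|>A''\tau\}$. Then $EW^2=O(1)$, and

$$\|\mathbf P\boldsymbol\varepsilon\|\le A''\tau\sqrt{R_k}+\sqrt W.$$

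On the other hand, $\|\mathbf P\mathbf y\|^2$ is the sum of the squared statistics of the entries, so it is at least $R_k\tau^2$. Since $A''<1$, we obtain $R_k\le C'(1+R_{k-1}+W)$. Thus $ER^2=O(1)$ and $ER\to K$.

We conclude that $\liminf M_p(a)\ge J_0/(K+\eta)$. Let $J\to\infty$, and then let $A^2$ increase to $\min(1,a/c)$. □

## 5 STABILITY

Lin et al. (2011) pair their mFDR claim with a guarantee that important predictors are not missed. Its proof uses the fact that any squared $t$-ratio somewhat above $2\log p$ is admitted. We now ask when this property can coexist with mFDR control.

### 5.1 Moderate Collinearity

Let $\omega_g=1/\log_2(g+1)-1/\log_2(g+2)$ for $g\ge1$. These weights sum to one.

> **Algorithm 1. Capped streamwise regression**
>
> **Input:** level $\alpha$ and floor $\lambda$. **Initialize:** the empty model and $f=0$.
>
> **For** $i=1,\dots,p$:
> 1. Set $\alpha_i=\min\{2\bar\Phi(\sqrt\lambda),\ \alpha\,\omega_{i-f}\}$.
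> 2. If $2\bar\Phi(|z_i|)<\alpha_i$, add $\mathbf x_i$, refit, and set $f=i$.

A VIF tolerance or a limit on the model size may be added in order to meet C($\kappa$).

**Proposition 7.** *Fix $\alpha\in(0,1)$. Assume C($\kappa$) with $\log\kappa=o(\log p)$, and take $\lambda=\{L\log(\kappa L)\}^{1/2}$. Then Algorithm 1 has $\mathrm{mFDR}\le\alpha+o(1)$, uniformly in $\boldsymbol\mu$. Every tested candidate faces a threshold $\tau_i^2\le(2+o(1))\log p$.*

*Proof.* We have $\sum_i\alpha_i\le\alpha(R+1)$ and $\log(\kappa L)=o(\lambda)$, so Theorem 1(1) gives the first claim. For the second, $\lambda=o(L)$ and $\tau_i^2\le\max\{\lambda,\ 2\log(1/(\alpha\omega_p))\}$. □

### 5.2 Unrestricted Collinearity

Call a rule *$\lambda$-stable* if it decides irrevocably on each candidate and always admits one with $z_i^2>\lambda$. It may otherwise use $\mathbf y$, the columns seen so far, and private randomness in any way. Call a stream *dynamic* if each column may be any function of the earlier decisions. Generating interactions of selected variables is one example.

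Let $M_p^*$ be the infimum, over $\lambda$-stable rules, of the worst-case mFDR over $n$, $\boldsymbol\mu$, and dynamic streams of at most $p$ columns.

**Theorem 3.** *If $\lambda/(2\log p)\to c\in[1,\infty)$, then*

$$\frac1{1000c^2}\le\liminf M_p^*\le\limsup M_p^*\le\min\Big(\frac1c,\frac4{c^2}\Big).$$

For a small target $\alpha$, a constant threshold thus needs $\lambda\sim(2/\alpha)\log p$. The best rule needs $\lambda$ of order $\alpha^{-1/2}\log p$.

*Proof.* Put $\tau=\sqrt\lambda$.

*Upper bound.* The bound $1/c$ is Proposition 2. For the other, let $\gamma=2(L+\log L)/\tau$, and admit each candidate with probability

$$H(z_i)=\min\{1,e^{\gamma(|z_i|-\tau)}\}.$$

This rule is $\lambda$-stable. The expected number of entries with $|z_i|\le\tau/2$ is at most $pe^{-\gamma\tau/2}=1/L$. Hence $EV\le EV'+1/L$, where $V'$ counts the entries with $|\xi_i|>\tau/2$.

The likelihoods of the three outcomes are $1-H(z)$ and $H(z)\mathbf 1\{\pm z>0\}$, which are log-concave. Given $\mathcal F_{i-1}$, the statistic $z_i$ is therefore again a 1-Lipschitz image of a standard normal variable.

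Work under this conditional law. Put $\bar H=EH(z_i)$ and $\operatorname{Ent}F=E(F\log F)-EF\log EF$. The logarithmic Sobolev inequality (Gross 1975) states that $\operatorname{Ent}F(g)\le\frac12E\{F'(g)^2/F(g)\}$ for standard normal $g$. Since $|H'|\le\gamma H$, it gives $\operatorname{Ent}H\le\gamma^2\bar H/2$. Also,

$$\operatorname{Ent}(1-H)\le-(1-\bar H)\log(1-\bar H)\le\bar H.$$

The sum of these two entropies is the conditional mutual information between the noise and the decision to admit. The sign of an entry adds at most $\bar H\log2$. By the chain rule,

$$I(d;\boldsymbol\varepsilon)\le(\gamma^2/2+2)\,ER.$$

Now fix a path, and evaluate $V'$ on independent noise. The entered directions are orthonormal, so $e^{\lambda V'/8}$ has mean at most $2^R$. The variational inequality for relative entropy then gives

$$\frac\lambda8\,EV'\le I(d;\boldsymbol\varepsilon)+ER\log2.$$

Therefore $\mathrm{mFDR}\le(4\gamma^2+24)/\lambda+1/L$, which tends to $4/c^2$.

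*Lower bound.* Fix a $\lambda$-stable rule and an integer $G$. Put

$$m=\lceil300c^2\rceil,\qquad N=\Big\lfloor\frac p{G(m+1)}\Big\rfloor,\qquad\gamma=\frac L{2\tau}.$$

Note that $\gamma\to\infty$. Form $G$ groups of $m$ clusters, in mutually orthogonal subspaces. Cluster $k$ offers the columns $(\mathbf e_{k0}+\mathbf e_{kj})/\sqrt2$, $j=1,\dots,N$, until one of them, $j_k$, is admitted. The stream then moves to the next cluster.

Give $\mathbf e_{k0}$ mean zero. Draw the means $\mu_{kj}$ independently: zero with probability $1/2$, and otherwise exponential with rate $\gamma$. Each coordinate $y_{kj}$ exceeds $1.5\tau$ with probability at least $p^{-3/4}/4$. By stability, every cluster has an entry with probability tending to one.

After all the clusters, offer one more column for each group in which every cluster had an entry. For such a group, let

$$\mathbf v=\frac1{\sqrt{2m}}\sum_k(\mathbf e_{kj_k}-\mathbf e_{k0}).$$

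This vector is orthogonal to everything entered. Give each group its own extra coordinate $\mathbf e_*$, of mean $p^2$, and offer the normalization of $\mathbf v-p^{-2}\langle\mathbf v,\boldsymbol\mu\rangle\mathbf e_*$. This column is exactly null, and its statistic is $\langle\mathbf v,\boldsymbol\varepsilon\rangle+o_P(1)$. For each fixed $\boldsymbol\mu$, we have defined a dynamic stream.

Condition on $\mathbf y$ and on the rule's randomness, which together determine the $j_k$. For a selected coordinate with observed value $y$, the posterior odds of a zero mean are

$$\frac{\phi(y-\gamma)}{\gamma\,\Phi(y-\gamma)}.$$

Given a nonzero mean, its noise is $N(\gamma,1)$ conditioned to lie below $y$. There are two cases for each group.

- If some selected coordinate has $y\le\gamma/2$, its odds are at least $(\gamma-y)/\gamma\ge1/2$. That entry is false with probability at least $1/3$.
- Otherwise, each selected noise coordinate is at least $\gamma/3$, except with probability at most $\Phi(-2\gamma/3)/\Phi(-\gamma/2)=o(1)$. Since $\sum_k\varepsilon_{k0}=O_P(1)$,
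$$\langle\mathbf v,\boldsymbol\varepsilon\rangle\ge\frac{\sqrt m\,\gamma}{3\sqrt2}-O_P(1)\ge(1.02-o_P(1))\tau.$$
Stability then forces a false entry.

Averaged over $\boldsymbol\mu$, we have $EV\ge G/3-o(1)$, so the same bound holds for some fixed $\boldsymbol\mu$. Always $R\le G(m+1)$. Letting $G\to\infty$ gives

$$\liminf M_p^*\ge\frac1{3(m+1)}\ge\frac1{1000c^2}.\qquad\square$$

## 6 DISCUSSION

Up to smaller terms, the worst-case mFDR of streamwise regression is bounded by the sum of two parts. One is the nominal level, which α-investing manages. The other is $2\log\kappa/\lambda$, which the wealth account does not see. A mild floor on the thresholds removes the second part when $\log\kappa=o(\log p)$. When $\kappa$ is a power of $p$, no constant threshold of order $\log p$ removes it.

The VIFs alone do not diagnose the danger, since they are bounded in Theorem 2. The harm there comes from choosing among many candidates that share a factor.

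The positive results assume Gaussian errors of known variance and exact $t$-ratios. We have not extended them to a variance estimated from the current residuals, or to subsampled VIFs. The constants in the lower-order terms are too large for calibration at practical values of $p$. The guarantees concern coefficients at the time of entry, not those of the final model. Finally, Theorem 3 determines the order $c^{-2}$ for dynamic streams, but leaves open its exact constant and the best rule for fixed designs.
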